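# Optimal Commitment Against Stealthy Attacks on Multiple Nodes with Limited Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng and Shroff studied a sequential game in which a defender announces when it will reset each of several nodes and a stealthy attacker responds, both under resource constraints. For periodic defenses and deterministic attack times, they gave an approximation algorithm whose running time and error bound depend on the numerical values of the data. We improve this result in two ways. First, in their setting, with ties broken in the defender's favor, we prove NP-hardness and give a fully polynomial-time approximation scheme that never exceeds the defense budget. Second, for any distributions of positive attack times, we determine the optimal long-horizon cost over all defenses, including randomized ones, against an adaptive attacker. A deterministic schedule with at most two periods per node attains this cost up to $O(1/T)$ on a horizon $T$. For finitely supported attack times, we compute the optimum exactly in polynomial time. It can be smaller than the best periodic cost by an unbounded factor.

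## I. Introduction

An operator who rotates keys or reinstalls servers usually cannot tell which of them are compromised. A persistent attacker, however, sees every reset. It is therefore natural to treat the reset schedule as a public commitment. When both sides have limited resources, the nodes cannot be scheduled separately, because an attack on one node uses resources that could have been spent on another.

Zhang, Zheng and Shroff [1], [2] formulated this game for $N$ nodes, a defense budget $B$ and an attack budget $M$. Their main algorithmic result [1, Theorem VI.1 and Corollary VI.1] assumes periodic defenses and deterministic attack times. It gives the approximation ratio $1+(\rho_{step}+\delta)O(N)$, where $\rho_{step}$ and $\delta$ are discretization steps. The running time is $O(N^5BM)$ for steps of order $1/N$.

The $O(N)$ term contains ratios of node values, costs and attack times, which can be exponential in the input length. The result therefore does not give a polynomial-time approximation scheme. It also leaves open whether a periodic schedule is the right commitment. In this paper, we settle both questions. We use the following terms.

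- A *periodic defense* resets each node at a fixed frequency, possibly zero, throughout the game.
- A *two-period defense* resets each node first with one period and then with another. Either phase may be empty.
- A *fully polynomial-time approximation scheme (FPTAS)* finds a feasible solution within a factor $1+\epsilon$ of optimal, in time polynomial in $1/\epsilon$ and the binary input length.

Our contributions are listed below and in Table I. All values, costs and budgets are assumed positive.

- We give an FPTAS for the periodic problem of [1], with deterministic attack times and ties broken for the defender. We also show that this problem is NP-hard.
- For arbitrary attack-time distributions, we prove that a two-period defense is optimal among all defenses as the horizon grows. This holds however the attacker breaks ties.
- For finitely supported attack times, we compute this unrestricted optimum exactly in polynomial time. With deterministic attack times, it never exceeds the periodic optimum and can be smaller by any factor.

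**Table I: Main Results**

| Defenses | Attack times | Result in [1] | This paper |
|---|---|---|---|
| Periodic | Deterministic | Data-dependent ratio and time | FPTAS and NP-hardness (Theorem V.3) |
| All | Arbitrary | Not treated | Exact long-horizon value (Theorem V.1) |
| All | Finite support | Not treated | Exact polynomial-time algorithm (Theorem V.2) |

Section II reviews related work and Section III describes the model. Section IV analyzes the attacker's best responses, Section V solves the sequential game, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

The FlipIt game of van Dijk et al. [3] models the stealthy takeover of one resource. Laszka, Johnson and Grossklags [4] analyzed a single-node variant with an observable defender and random attack times. Zhang et al. [1], [2] added multiple nodes and budgets. To our knowledge, their guarantee is the best previously known for this sequential game.

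We take from [1] the idea of indexing solutions by the attacker's marginal return $\rho$. Our Lemmas IV.2 and V.2 are variants of their Lemma IV.4 and Proposition VI.1. They also show that periodic defense is a best response to a fixed i.i.d. attack. This does not make it an optimal commitment, since the attack changes with the announced defense.

Commitment to a schedule has also been studied for patrolling by Kempe, Schulman and Tamuz [5], and for moving target defense by Li and Zheng [6]. Those models have different payoffs and do not have the attack budget considered here.

Our FPTAS uses the knapsack rounding of Ibarra and Kim [7]. Holzhauser and Krumke [8] gave an FPTAS for knapsack problems whose weights are affine in a parameter. In that case the minimum weight is concave in the parameter, and we use a similar concavity. Our weights are nonlinear, however, and the parameter is tied to a second constraint. Our exact algorithm uses linear programming duality and real algebraic geometry in fixed dimension [9], [10].

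## III. Game Model

We use the model of [1], writing $a_i$ and $d_i$ for the move costs $C_i^A$ and $C_i^D$.

### A. Basic Model

The game is played on $[0,T]$. Node $i$ has value $r_i$ per unit time. Attacking it costs $a_i$ and resetting it costs $d_i$. These numbers and the budgets $B,M$ are positive. In algorithmic statements, all data are rational and written in binary.

The defender resets node $i$ a total of $L_i$ times, producing *cycles* of positive lengths $X_{i,1},\dots,X_{i,L_i}$. A *defense* is any joint distribution of these quantities such that, almost surely,

$$\sum_i L_i\le BT,\qquad \sum_kX_{i,k}\le T\quad\text{for all }i.$$

The defender receives no feedback. As in [1], the time after a node's last reset counts as compromised.

The attacker knows the distribution of the defense. In cycle $(i,k)$ it waits for a time $W_{i,k}$ and launches an attack if the cycle has not ended. The attack needs time $\alpha_{i,k}\in(0,\infty)$ to succeed, and it consumes resources until it succeeds or the node is reset. Launch decisions may depend on private randomness and on all past moves and node states.

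The $\alpha_{i,k}$ are independent of one another, of the defense and of the private randomness. They are not known before the launch. For each $i$ they are distributed as a variable $\alpha_i$, and we put

$$g_i(y)=\mathbb E\min(\alpha_i,y).$$

### B. Defender's Problem

Let $Y_{i,k}=(X_{i,k}-W_{i,k})^+$ be the time available to the attack, with $Y_{i,k}=0$ for $k>L_i$. It is independent of $\alpha_{i,k}$. With sums over $k\le L_i$, define

$$m_i=\frac{\mathbb EL_i}{T},\qquad e_i=\frac{\mathbb E\sum_k(X_{i,k}-Y_{i,k})}{T},$$

$$u_i=\frac{\mathbb E\sum_kg_i(Y_{i,k})}{T},\qquad f_i=\frac{\mathbb E\sum_k\mathbf 1\{Y_{i,k}>0\}}{T}.$$

Thus $e_i$ is the fraction of time the attacker waits, $u_i$ is the fraction it spends attacking, and $f_i$ is its attack frequency. The defender minimizes

$$C=\sum_i\big[r_i(1-e_i-u_i)+d_im_i\big]. \tag{1}$$

### C. Attacker's Problem

Given the defense, the attacker solves

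$$\max\ \sum_i\big[r_i(1-e_i-u_i)-a_if_i\big]\quad\text{s.t.}\quad\sum_iu_i\le M. \tag{2}$$

To ensure that a maximizer exists, let $Z$ be the closure of the set of attainable vectors $(e_i,u_i,f_i)_{i\le N}$. A *best response* is a solution of (2) in $Z$.

Mixing strategies shows that the attainable set is convex, and never attacking satisfies the budget strictly. Taking the closure therefore does not change the value of (2). In particular, every optimal attack strategy gives a best response in our sense.

### D. Periodic Problem

For deterministic $\alpha_i$, the sequential game of [1, Definition VI.1] is

$$P^\star=\min_{m,p}\ \sum_i\big[p_ir_i(1-m_i\alpha_i)+d_im_i\big], \tag{3}$$

where $0\le m_i\le1/\alpha_i$, $\sum_im_i\le B$, and $p$ is an optimal solution of

$$\max_{p\in[0,1]^N}\ \sum_ip_i\big[r_i-m_i(r_i\alpha_i+a_i)\big]\quad\text{s.t.}\quad\sum_im_i\alpha_ip_i\le M. \tag{4}$$

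Minimizing over $p$ breaks ties for the defender, as is implicit in [1, Proposition VI.1].

## IV. Best Responses

In this section, we attach a price to the attacker's resource and derive a threshold period for each node. The main result is that this threshold also constrains best responses to randomized defenses, against which waiting can be useful.

### A. Prices and Thresholds

**Lemma IV.1.** For every defense and best response, there is a *price* $\rho\ge0$ with $\rho(\sum_iu_i-M)=0$ such that, for each $i$, the response maximizes

$$\Lambda_i=r_i(1-e_i)-(r_i+\rho)u_i-a_if_i$$

over $Z$.

*Proof.* The set $Z$ is compact and convex, and Slater's condition holds. Lagrangian duality gives $\rho$ for which complementary slackness holds and the response maximizes $\sum_i\Lambda_i$.

Given one strategy for each node, the attacker can simulate the $i$-th strategy on the real resets and privately sampled attack times. It then copies that strategy's launches on node $i$. This preserves the joint law of the defense and $(Y_{i,k})_k$. Hence $Z$ is a product over the nodes, and each $\Lambda_i$ is maximized separately. ∎

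An attack with available time $y$ contributes

$$h_i(y)=r_iy-(r_i+\rho)g_i(y)-a_i$$

to $T\Lambda_i$. A cycle without an attack contributes zero. The time after the last reset contributes a nonnegative amount that does not depend on the attacker.

The function $h_i$ is convex and $h_i(0)<0$. It tends to infinity because $g_i(y)/y\to0$. It therefore has a unique zero $\theta_i=\theta_i(\rho)$, is negative before it, and is strictly increasing after it. We call $\theta_i$ the *threshold period* and put $w_i=1/\theta_i$.

The function $\theta_i(\rho)$ is continuous and strictly increasing. Indeed, it inverts $y\mapsto(r_i-a_i/y)\,y/g_i(y)-r_i$, which has these properties for $y\ge a_i/r_i$.

### B. Deterministic Defenses

**Lemma IV.2.** Against a deterministic defense, a best response with price $\rho$ attacks each cycle either immediately or not at all. On node $i$, it attacks every cycle longer than $\theta_i(\rho)$ and no cycle shorter than $\theta_i(\rho)$.

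*Proof.* By compactness, a point of $Z$ is described by one distribution for each cycle. For a cycle of length $X$, this distribution is over "no attack" and attacks with $y\in[0,X]$. The contribution $\max(0,h_i(X))$ is attainable in all cycles simultaneously, and $h_i(y)<\max(0,h_i(X))$ for $y<X$. The claim follows from Lemma IV.1. ∎

### C. Arbitrary Defenses

Let $G_i(n,s)=\mathbb E\min(n\alpha_i,s)$. For $n>0$ this equals $ng_i(s/n)$. It is the attack resource used when equal cycles of frequency $n$ fill a fraction $s$ of the time and are all attacked immediately.

**Proposition IV.1.** Consider any defense and any best response with price $\rho$. Put

$$z_i=e_i/\theta_i,\qquad n_i=\min(m_i,w_i)-z_i.$$

Then $n_i\ge0$ and $u_i\le G_i(n_i,1-e_i)$.

The proof is in Appendix A. The proposition says that the attacker's waiting time can be repacked into threshold cycles, and the remaining time into equal attacked cycles. The new schedule uses no more resets and absorbs at least as much attack resource.

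## V. Sequential Game

### A. Commitment to an Arbitrary Defense

Proposition IV.1 leads to a program in the variables $\rho,n_i,z_i\ge0$. Define the *load* of node $i$ as $\hat u_i=G_i(n_i,1-\theta_iz_i)$, and let

$$\begin{aligned}
V^\star=\min\ &\sum_i\big[r_i(1-\theta_iz_i-\hat u_i)+d_i(n_i+z_i)\big]\\
\text{s.t. }&n_i+z_i\le w_i(\rho)\quad\text{for all }i,\\
&\sum_i(n_i+z_i)\le B,\qquad\rho\Big(\sum_i\hat u_i-M\Big)\ge0.
\end{aligned} \tag{5}$$

We call the $i$-th summand the *cost* of node $i$. It is nonnegative.

Since $\hat u_i\le g_i(\theta_i)/\theta_i\le r_i/(r_i+\rho)$, every feasible point has $\rho\le\rho_{\max}:=\sum_ir_i/M$. The feasible set is compact and contains the origin, so the minimum is attained.

For $T\ge2$, a feasible point defines the following two-period defense. Node $i$ first has $\lfloor z_iT\rfloor$ *short* cycles of length $(1-1/T)\theta_i$. If $n_i>0$, it then has $\lfloor n_iT\rfloor$ *long* cycles of length $(1-\theta_iz_i)/n_i\ge\theta_i$. This schedule fits in $[0,T]$ and respects $B$.

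**Theorem V.1.** Let the attack times have arbitrary distributions on $(0,\infty)$.

1. For every horizon, defense and best response, $C\ge V^\star$.
2. For the two-period defense given by an optimal point of (5), every best response has $C\le V^\star+O(1/T)$. The constant depends only on the instance and the point.

*Proof.* For the first part, take $(\rho,n,z)$ from Proposition IV.1. We have $n_i+z_i\le\min(m_i,w_i)$, $\theta_iz_i=e_i$ and $\hat u_i\ge u_i$. By complementary slackness, this point is feasible for (5). Its cost is at most (1).

For the second part, let $\rho$ be the price of the optimal point and $\rho'$ the price of a best response. We first show that the expected number of attacked short cycles is $O(1)$. If $\rho'\ge\rho$, it is zero by Lemma IV.2.

If $\rho'<\rho$, then $\rho>0$ and all long cycles are attacked immediately. These attacks use $T\sum_i\hat u_i-O(1)\ge MT-O(1)$ units of resource. Each attack on a short cycle uses at least $\min_ig_i(\theta_i/2)>0$ in expectation, which proves the bound.

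The short cycles of node $i$ therefore provide expected uncompromised time at least $\theta_iz_iT-O(1)$. The long cycles provide at least $\hat u_iT-O(1)$, even if all are attacked immediately. There are at most $(n_i+z_i)T$ resets. Substitution in (1) completes the proof. ∎

Although (5) is not jointly convex, it can be solved exactly for discrete distributions.

**Theorem V.2.** Suppose that each $\alpha_i$ has finite support, with rational values and probabilities listed in the input. Then $V^\star$ and an optimal point of (5) can be computed exactly, as algebraic numbers, in polynomial time. The point can be chosen so that all but at most two nodes use at most one period.

The proof is in Appendix B.

### B. Commitment to a Periodic Defense

For the rest of this section, attack times are deterministic. Put $\beta_i=r_i+a_i/\alpha_i$. Then

$$w_i(\rho)=\frac{r_i}{\alpha_i(\beta_i+\rho)}<\frac1{\alpha_i},\qquad\hat u_i=\alpha_in_i,$$

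and (5) is a linear program for fixed $\rho$.

A node is *saturated* if $n_i+z_i=w_i$. It is *deterred* if $(n_i,z_i)=(0,w_i)$, and *abandoned* if $(n_i,z_i)=(0,0)$. A *periodic point* is a feasible point of (5) at which every node is saturated or has $z_i=0$.

**Lemma V.1.** The minimum cost of a periodic point is $P^\star$. For any periodic point, the frequencies $m=n+z$ admit a solution $p$ of (4) whose cost in (3) is no larger.

*Proof.* Let $(m,p)$ be feasible for (3), and let $\rho$ be an optimal multiplier in (4). The Lagrangian coefficient of $p_i$ is $r_i(1-m_i\theta_i)$. Hence $p_i=1$ if $m_i<w_i$, and $p_i=0$ if $m_i>w_i$. In the latter case, lower $m_i$ to $w_i$. Then $n_i=m_ip_i$ and $z_i=m_i(1-p_i)$ define a periodic point of no greater cost.

Conversely, given a periodic point, put $m_i=n_i+z_i$ and $p_i=1-\theta_iz_i$. This preserves costs and loads. In (4), every node has profit-to-weight ratio at least $\rho$, with equality if $p_i<1$. Here the ratio is infinite if $m_i=0$.

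If the total load is at most $M$, then $p$ is optimal by complementary slackness. Otherwise, decrease the $p_i$ in order of increasing ratio until the load is $M$. This gives a greedy solution of (4) and does not increase the cost. ∎

**Proposition V.1.** We have $V^\star\le P^\star$, and $P^\star/V^\star$ is unbounded even for one node.

*Proof.* The inequality follows from Lemma V.1. For $0<\delta<1$, take $r=M=1$, $\alpha=d=\delta$ and $a=B=1-\delta$. The coefficient in (4) is $1-m>0$ and the attack budget is slack. Thus $p=1$ and $P^\star=1$. The point $\rho=n=0$, $z=1-\delta$ is feasible for (5) and costs less than $2\delta$. ∎

We now develop the FPTAS. Number the nodes so that $a_i/\alpha_i$ is nondecreasing.

**Definition V.1.** A *frame* is a pair $(J,H)$ of disjoint node sets, where $|J|\le2$ and $H$ is obtained from a possibly empty suffix of $1,\dots,N$ by deleting at most three nodes. A point *fits* the frame if:

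1. every node in $J$ is saturated;
2. every node in $H$ is deterred or abandoned;
3. every other node has $z_i=0$.

There are $O(N^6)$ frames.

**Lemma V.2.** Some optimal periodic point fits a frame with $|J|\le1$ and at most two deletions.

*Proof.* The periodic points form a compact set. Take an optimal one and fix its price.

Suppose that three nodes have $z_i=0$ and $0<n_i<w_i$. Some nonzero direction in these three variables preserves both $\sum_in_i$ and $\sum_i\alpha_in_i$. Move along it, with the sign that does not increase the cost, until a variable reaches $0$ or $w_i$. Repeating this leaves at most two such nodes.

A saturated node costs $(\rho+a_i/\alpha_i)\hat u_i+d_iw_i$. Redistribute the total load of the saturated nodes, filling them in index order and keeping them saturated. This does not increase the cost.

If now $z=0$, the point fits $(\emptyset,\emptyset)$. Otherwise let $j$ be the first node with $z_j>0$. Every later saturated node is deterred. Take $J=\{j\}$, and let $H$ consist of the later nodes other than the at most two exceptional ones. ∎

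Once the price and frame are fixed, choosing which nodes of $H$ to deter is a knapsack problem. The difficulty is choosing the price. Rounding it down can violate the defense budget. Rounding it up can release attack resources onto a very valuable node. The next proposition avoids both problems.

Fix a rational $\epsilon\in(0,1]$ and put $\eta=\epsilon/(20N)$.

**Proposition V.2.** Given a rational $\Gamma>0$, one can compute a set $\Pi(\Gamma)$ of nonnegative rational prices in time polynomial in $1/\epsilon$ and the input length, including that of $\Gamma$. If $P^\star\le\Gamma\le2P^\star$, then some periodic point has its price in $\Pi(\Gamma)$, fits a frame, and costs at most $P^\star+(N+7)\eta\Gamma$.

The proof is in Appendix C.

Let $\mathrm{LP}(\rho,S)$ be (5) with $\rho$ fixed, the nodes in $S$ saturated, and $z_i=0$ outside $S$. Let $\Gamma_0=\min(r_1,d_1w_1(\rho_{\max}))$.

**Algorithm 1: Periodic Commitment**

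1. For each $\Gamma=2^t\Gamma_0\le2\sum_ir_i$, with $t=0,1,\dots$, compute $\Pi(\Gamma)$.
2. For each such $\Gamma$, each $\rho\in\Pi(\Gamma)$, each frame $(J,H)$ and each integer $c\in[0,2/\eta]$, find $E\subseteq H$ minimizing $\sum_{i\in E}w_i(\rho)$ subject to
$$\sum_{i\in E}\Big\lfloor\frac{d_iw_i(\rho)}{\eta\Gamma}\Big\rfloor+\sum_{i\in H\setminus E}\Big\lfloor\frac{r_i}{\eta\Gamma}\Big\rfloor=c.$$
3. Whenever such an $E$ exists, solve $\mathrm{LP}(\rho,J\cup E)$.
4. Return $m=n+z$ for the cheapest feasible point found.

**Theorem V.3.** For deterministic attack times, with ties broken for the defender, Algorithm 1 is an FPTAS for (3). It returns rational frequencies with $\sum_im_i\le B$ and cost at most $(1+\epsilon)P^\star$. Computing $P^\star$ exactly is NP-hard.

*Proof.* Step 2 is the usual knapsack dynamic program, with $O(N/\eta)$ states. All loops have polynomial length, and all linear programs have polynomial encoding length. This proves the time bound.

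Node $i$ costs at least

$$r_i\big(1-\theta_i(n_i+z_i)\big)+d_i(n_i+z_i)\ge\min(r_i,d_iw_i).$$

Hence $\Gamma_0\le P^\star\le\sum_ir_i$, and some $\Gamma$ in Step 1 lies in $[P^\star,2P^\star]$.

Take the point, price and frame from Proposition V.2. The point costs at most $2\Gamma$, so its rounded cost $c$ on $H$ is considered in Step 2. Replace its deterred subset of $H$ by the computed set $E$, and abandon $H\setminus E$. This leaves the load unchanged, uses no more defense budget, and adds at most $N\eta\Gamma$ to the cost. Thus $\mathrm{LP}(\rho,J\cup E)$ has value at most

$$P^\star+(2N+7)\eta\Gamma\le(1+\epsilon)P^\star.$$

Lemma V.1 transfers this bound to (3).

For hardness, take a Subset Sum instance with positive integers $t_i$ and target $B$. Put $r_i=2t_i$, $\alpha_i=1/(2t_i)$, $a_i=d_i=1$ and $M=N$. The attack budget is then redundant, and the coefficient of $p_i$ in (4) is $2(t_i-m_i)$.

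If $m_i<t_i$, node $i$ costs $2t_i$. If $m_i\ge t_i$, it costs at least $t_i$, with equality for $m_i=t_i$ and $p_i=0$. Therefore

$$P^\star=2\sum_it_i-\max\Big\{\sum_{i\in E}t_i:\ \sum_{i\in E}t_i\le B\Big\},$$

which decides the instance. ∎

## VI. Conclusion

The periodic commitment problem of [1] is NP-hard and has an FPTAS. Allowing arbitrary defenses can greatly reduce the cost, and it makes the long-horizon problem exactly solvable in polynomial time for finitely supported attack times. For every attack-time distribution, two periods per node suffice and randomization gives no long-horizon advantage.

We have not optimized the exponents in the running times, and we make no claim about practical speed. Our FPTAS does not cover periodic defenses with random attack times.

## VII. Appendix

### A. Proof of Proposition IV.1

We omit the node index. Put

$$A(x)=\mathbb E[\alpha\mathbf 1\{\alpha\le x\}],\qquad Q(x)=\Pr(\alpha>x).$$

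Then $g(y)\le A(x)+Q(x)y$, with equality at $y=x$. The right derivative of $h$ at $\theta$ is $\kappa=r-(r+\rho)Q(\theta)$. Since $h(\theta)=0$,

$$\kappa\theta=a+(r+\rho)A(\theta)>0.$$

For a cycle of length $X$ with available time $y\in[0,X]$, define

$$\nu=1-\frac{X-y}{\theta}+\frac{h(X)-h(y)\mathbf 1\{y>0\}}{\kappa\theta}.$$

We claim that

$$\nu\ge0\qquad\text{and}\qquad g(y)\le A(x)\nu+Q(x)y\quad\text{for all }x\ge\theta. \tag{6}$$

Convexity gives $h(X)\ge\kappa(X-\theta)$, and hence

$$\kappa\theta\nu\ge\kappa y-h(y)\mathbf 1\{y>0\}. \tag{7}$$

*Case 1: $y=0$.* Here (7) gives $\nu\ge0$, and $g(0)=0$.

*Case 2: $y\ge\theta$.* Convexity gives $h(X)-h(y)\ge\kappa(X-y)$. Thus $\nu\ge1$, which implies (6).

*Case 3: $0<y<\theta$.* Let

$$b=g(y)-Q(\theta)y=\mathbb E[\min(\alpha,y)\mathbf 1\{\alpha\le\theta\}].$$

We have $(y/\theta)A(\theta)\le b\le A(\theta)$. Inequality (7) becomes

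$$\nu\ge\frac{a+(r+\rho)b}{a+(r+\rho)A(\theta)}.$$

The lower bound on $b$ gives $\nu\ge y/\theta$, and the upper bound gives $\nu A(\theta)\ge b$. Therefore

$$\begin{aligned}
g(y)&=b+y\Pr(\theta<\alpha\le x)+Q(x)y\\
&\le\nu A(\theta)+\nu\theta\Pr(\theta<\alpha\le x)+Q(x)y\\
&\le\nu A(x)+Q(x)y.
\end{aligned}$$

This proves (6).

Let $\Lambda^0$ be the value of $\Lambda$ when every cycle is attacked immediately, and put $s=1-e$. Sum (6) over the cycles, take expectations and divide by $T$. Since $\mathbb E\sum_kY_k/T\le s$, we obtain

$$\bar\nu:=m-\frac e\theta+\frac{\Lambda^0-\Lambda}{\kappa\theta}\ge0,\qquad u\le A(x)\bar\nu+Q(x)s\quad(x\ge\theta). \tag{8}$$

Summing $g(y)\le A(\theta)\mathbf 1\{y>0\}+Q(\theta)y$ similarly gives

$$u\le A(\theta)f+Q(\theta)s. \tag{9}$$

These inequalities are affine in $(e,u,f)$, so they hold throughout $Z$. At a best response, Lemma IV.1 gives $\Lambda\ge\Lambda^0$. Comparison with never attacking gives $\Lambda\ge0$.

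Suppose first that $m\le w$. Then $n=m-e/\theta\ge\bar\nu\ge0$ and $\theta n\le s$. If $n>0$, take $x=s/n$ in (8). This gives

$$u\le A(x)n+Q(x)s=G(n,s).$$

If $n=0$, let $x\to\infty$ to get $u=0$.

Now suppose that $m>w$, so that $n=s/\theta\ge0$ and $G(n,s)=ng(\theta)$. If $f\le n$, then (9) gives $u\le ng(\theta)$. If $f>n$, then $\Lambda\ge0$ gives

$$(r+\rho)u\le rs-af\le n(r\theta-a)=(r+\rho)ng(\theta).$$

In both cases $u\le G(n,s)$. ∎

### B. Proof of Theorem V.2

We use the following result [9], [10]. Given integer polynomials in a fixed number of variables, one can compute a cylindrical decomposition on whose cells they have constant signs, together with these signs and an algebraic sample point in each cell. The time is polynomial in the number, degrees and bit lengths of the polynomials.

In particular, one can list their realizable sign vectors. One can also minimize a rational function without poles on a compact set that they define, by introducing its value as a new first variable.

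*Step 1: A linear program for each price.* Give node $i$ the following *modes*, each a triple of cost, reset frequency and load:

- the deterring mode $(d_iw_i,w_i,0)$;
- the modes $\big(r_i(1-G_i(m,1))+d_im,\ m,\ G_i(m,1)\big)$, where $m$ is $0$, $w_i$, or $1/t$ for a support point $t>\theta_i$.

Choose a convex combination of modes at each node. Minimize the total cost, subject to total frequency at most $B$ and, if $\rho>0$, total load at least $M$.

This program has the same value as (5) at price $\rho$. To see this, take a combination of modes. Let $\theta_iz_i$ be the weight of the deterring mode, and let $n_i$ be the frequency contributed by the others. By concavity of $G_i(\cdot,1)$, the resulting point of (5) has no smaller load and no greater cost.

Conversely, $G_i(\cdot,1)$ is affine between consecutive listed frequencies. Since $G_i(n,s)=sG_i(n/s,1)$ for $s>0$, every point of (5) is represented exactly by a combination of modes.

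The case $\rho=0$ will be an ordinary rational linear program. For the remaining prices, split $[0,\rho_{\max}]$ at the rational values where some $\theta_i$ equals a support point. On each resulting closed interval $I$, there are constants $A_i,Q_i$ such that

$$w_i=\frac{r_i-(r_i+\rho)Q_i}{a_i+(r_i+\rho)A_i},\qquad G_i(w_i,1)=A_iw_i+Q_i.$$

The list of modes is fixed on $I$, apart from harmless coincidences at endpoints. Each coordinate of a mode is affine in $w_i$. We impose the load constraint throughout $I$, since the unconstrained case $\rho=0$ is solved separately.

*Step 2: Polynomially many selections.* A *selection* chooses one mode per node. For $\lambda,\mu\ge0$, score a mode $(c,b,u)$ by $c+\lambda b-\mu u$. After multiplication by a positive denominator, the difference between two scores at one node is a polynomial of degree at most two in $(\rho,\lambda,\mu)$.

List the sign vectors of these polynomials on $I\times[0,\infty)^2$. For each sign vector, record a selection of minimum score. The resulting family $\Sigma$ has polynomial size.

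For each $\rho\in I$, restrict the linear program to convex combinations of selections in $\Sigma$. The restricted and original programs have the same Lagrangian dual function. They therefore have the same value, including $+\infty$ in the infeasible case.

*Step 3: Optimization in fixed dimension.* Apart from nonnegativity, the restricted program has two inequalities and one equation. If feasible, it has an optimum using at most three selections.

Enumerate the triples in $\Sigma$, allowing repetitions. For each triple, minimize over $\rho\in I$ and two mixing weights. This is a compact problem in three variables, given by rational functions of degree $O(N)$ and polynomial bit length. The cited result solves it in polynomial time. The best solution over all intervals and triples, together with the case $\rho=0$, is optimal for (5).

*Step 4: At most two mixed nodes.* Process the nodes in order. Whenever three processed nodes each use more than one mode, minimize their cost while fixing their total frequency and load. This program has five equations, so a basic optimum has at most five positive weights. At least one of the three nodes then uses a single mode.

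A basic optimum can be found by enumerating supports of size at most five. Each right-hand side is $1$ or an original prefix total minus a sum of single-mode coordinates. All numbers therefore keep polynomial encoding length in the number field of the solution from Step 3. At the end, at most two nodes use more than one mode. ∎

### C. Proof of Proposition V.2

Put $\rho_0=\min_ia_i/\alpha_i$. In terms of the *shares* $q_i=n_i/w_i$ and $q_i'=z_i/w_i$, node $i$ has load $q_ir_i/(\beta_i+\rho)$ and cost

$$r_i(1-q_i-q_i')+q_ir_i\frac{a_i/\alpha_i+\rho}{\beta_i+\rho}+(q_i+q_i')d_iw_i(\rho). \tag{10}$$

Three facts follow directly.

- **(a)** A node's cost is at least $\rho+\rho_0$ times its load.
- **(b)** Increasing $q_i$ by $\delta$ while keeping the node saturated adds load $\delta r_i/(\beta_i+\rho)$ and costs at most $\delta r_i$.
- **(c)** If $\rho+\rho_0$ changes by a factor in $[1/F,F]$ while the shares are fixed, then the cost and load change by factors in $[1/F,F]$.

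For (c), note that $a_i/\alpha_i+\rho$ and $\beta_i+\rho$ move in the same direction, each by a factor in $[1/F,F]$.

Assume that $P^\star\le\Gamma\le2P^\star$. Take an optimal point and frame $(J,H)$ from Lemma V.2, and let $\rho^\star$ be its price. We include $0$ in $\Pi(\Gamma)$, so we may assume $\rho^\star>0$. The total load is then at least $M$, and (a) gives

$$(\rho^\star+\rho_0)M\le\Gamma. \tag{11}$$

*Step 1: Rounding.* Abandon each deterred node of $H$ with $r_i<\eta\Gamma$.

If $J=\{j\}$, round $q_j$ up to the grid $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, keeping $j$ saturated. The grid stops at its first value not exceeding $\eta\Gamma/r_j$. By (10), the rounding costs at most $\eta\Gamma$. If now $(1-q_j)r_j<\eta\Gamma$, raise $q_j$ to $1$ and remove $j$ from $J$.

The point remains feasible and costs at most $P^\star+(N+1)\eta\Gamma$. Let $S$ consist of $J$ and the remaining deterred nodes of $H$. Then

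$$(1-q_i)r_i\ge\eta\Gamma\qquad(i\in S). \tag{12}$$

If $S$ is empty, then $z=0$. The same frequencies are feasible at price $0$, have the same cost, and fit $(\emptyset,\emptyset)$. We may therefore assume that $S$ is nonempty.

Let $R$ be the complement of $J\cup H$. Let $K$ be its total cost, rounded up to a multiple of $\eta\Gamma$. Then

$$K+\text{(cost outside }R)\le P^\star+(N+2)\eta\Gamma\le2\Gamma. \tag{13}$$

*Step 2: A piecewise concave budget function.* Put $\gamma_i=r_i\alpha_i-d_i$ and

$$M_R(\rho)=M-\sum_{j\in J}q_j\alpha_jw_j(\rho).$$

Define

$$\begin{aligned}
\psi(\rho)=\min\ &\sum_{i\in R}n_i\\
\text{s.t. }&0\le n_i\le w_i(\rho)\quad(i\in R),\\
&\sum_{i\in R}\alpha_in_i\ge M_R(\rho),\qquad\sum_{i\in R}(r_i-\gamma_in_i)\le K,
\end{aligned}$$

with value $+\infty$ if the constraints are infeasible. The rounded point shows that

$$\psi(\rho^\star)+\sum_{i\in S}w_i(\rho^\star)\le B. \tag{14}$$

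For $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ in the probability simplex, let

$$\phi_\lambda(\rho)=\lambda_2M_R(\rho)+\lambda_3\Big(\sum_{i\in R}r_i-K\Big)-\sum_{i\in R}w_i(\rho)(\lambda_2\alpha_i+\lambda_3\gamma_i-\lambda_1)^+.$$

By the minimax theorem, $\psi(\rho)\le b$ holds exactly when $\phi_\lambda(\rho)\le\lambda_1b$ for all $\lambda$.

The lines $\lambda_2\alpha_i+\lambda_3\gamma_i=\lambda_1$ divide the simplex into cells on which these inequalities are linear in $\lambda$. It suffices to use the $O(N^2)$ vertices of the cells. These vertices do not depend on $\rho$. Each $\phi_\lambda$ is concave in $\rho$, since each $w_i$ is convex and has a nonpositive coefficient.

Call the following points of $[0,\rho_{\max}]$ *breakpoints*:

- the endpoints and the grid points $\rho_0(1+\eta)^t-\rho_0$, for integers $t\ge0$;
- the zeros of $\lambda_1'\phi_\lambda-\lambda_1\phi_{\lambda'}$, for each pair of vertices for which this function is not identically zero.

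The latter functions are rational, with numerators of degree at most $N$. There are therefore polynomially many breakpoints. The vertex $(1,0,0)$ has $\phi\equiv0$, so the isolated zeros of each $\phi_\lambda$ are included.

Between consecutive breakpoints, the signs of the $\phi_\lambda$ are constant. So is the order of the ratios $\phi_\lambda/\lambda_1$ with $\lambda_1>0$. Suppose that $\psi$ is finite at an interior point of such an interval. By continuity, it equals one fixed ratio on the whole closed interval, and it is concave there.

*Step 3: Moving to a breakpoint.* Let $\tau_i$ be the tangent to $w_i$ at $\rho^\star$. If $\rho^\star$ is a breakpoint, put $\hat\rho=\rho^\star$. Otherwise, $\psi+\sum_{i\in S}\tau_i$ is concave between the adjacent breakpoints, and we let $\hat\rho$ be an endpoint that minimizes it. In both cases, (14) gives

$$\psi(\hat\rho)+\sum_{i\in S}\tau_i(\hat\rho)\le B. \tag{15}$$

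Put $s=\hat\rho+\rho_0$ and $t=\hat\rho-\rho^\star$. The grid ensures that $|t|\le\eta s$, and that $s$ is within a factor $1+\eta$ of $\rho^\star+\rho_0$.

The tangents underestimate the true frequencies. We correct this by a small increase in price. Choose $i_0\in S$ with the smallest $\beta_i$, and put

$$\sigma=\frac{2\eta^2s^2}{\beta_{i_0}+\hat\rho}\le2\eta^2s.$$

Let $\rho'$ be any number in $[\hat\rho+\sigma,\hat\rho+2\sigma]$. We claim that

$$w_i(\rho')\le\tau_i(\hat\rho)\qquad(i\in S). \tag{16}$$

Write $y=\beta_i+\rho^\star$. Since $s\le\beta_i+\hat\rho$ and $\eta\le1/20$,

$$y-t=\beta_i+\hat\rho-2t\ge(\beta_{i_0}+\hat\rho)/2.$$

Thus $\sigma(y-t)\ge\eta^2s^2\ge t^2$. It follows that

$$\frac{w_i(\rho')}{w_i(\rho^\star)}\le\frac{y}{y+t+\sigma}\le\frac{y-t}{y}=\frac{\tau_i(\hat\rho)}{w_i(\rho^\star)},$$

which proves (16).

*Step 4: Restoring the load.* Construct a point at price $\rho'$ as follows. On $R$, use the shares of a minimizer of $\psi(\hat\rho)$, with $z_i=0$. Outside $R$, keep the shares from Step 1. Since the $w_i$ are decreasing, (15) and (16) show that the total frequency is at most $B$.

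With these shares, the load at price $\hat\rho$ is at least $M$. By (c), the load at $\rho'$ is at least $M/(1+2\sigma/s)$. By (11), the shortfall is at most

$$\frac{2\sigma M}{s}=\frac{4\eta^2sM}{\beta_{i_0}+\hat\rho}\le\frac{4\eta^2(1+\eta)\Gamma}{\beta_{i_0}+\hat\rho}.$$

Increase $q_{i_0}$ by $\eta\Gamma/r_{i_0}$, keeping the node saturated. This is allowed by (12) and does not change its frequency. By (b), it costs at most $\eta\Gamma$ and adds load

$$\frac{\eta\Gamma}{\beta_{i_0}+\rho'}\ge\frac{\eta\Gamma}{2(\beta_{i_0}+\hat\rho)}.$$

This covers the shortfall because $8\eta(1+\eta)\le1$. The result is a periodic point fitting the frame $(J\cup\{i_0\},H\setminus\{i_0\})$.

By (c), the price changes multiply the bound in (13) by at most $(1+\eta)(1+4\eta^2)\le1+2\eta$. The final cost is therefore at most

$$P^\star+(N+2)\eta\Gamma+4\eta\Gamma+\eta\Gamma=P^\star+(N+7)\eta\Gamma.$$

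*Step 5: Computing the prices.* The breakpoints depend only on the frame, on $K$, and on the grid value $q_j$ if $J=\{j\}$. They do not depend on which nodes of $H$ are deterred.

Enumerate these polynomially many choices, all their breakpoints $\hat\rho$, and all nodes $i_0$. For each combination, add one rational from $[\hat\rho+\sigma,\hat\rho+2\sigma]$ to $\Pi(\Gamma)$.

Each breakpoint is a root of an integer polynomial of degree at most $N$ and polynomial bit length. Also,

$$\sigma\ge\frac{2\eta^2\rho_0^2}{\max_i\beta_i+\rho_{\max}}.$$

Approximating the root to polynomially many bits [10] therefore yields a suitable rational in polynomial time. ∎
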